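\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\I}{\mathfrak{I}}

\begin{document}

\begin{center}
{\Large\textbf{The Rank of the Hessian for Partially Observed Diffusions}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this article we ask when the expected Hessian of the log-likelihood of a partially observed diffusion is invertible. The coefficients are polynomial, some coordinates may be entirely hidden, and the noise may be degenerate or state-dependent. We assume neither closed moment equations, nor reversibility, nor ergodicity. For models that are minimal in an algebraic sense, we prove that a parameter direction is null exactly when it acts on the model as a commutator with a differential operator. That operator is given by a formula, so the rank can be computed exactly from a finite linear system. The result holds at all small sampling intervals and, for non-degenerate additive noise under an integrability condition, at all intervals outside a discrete set. We show that a generic nonlinear drift with additive noise is minimal, and is determined by one noisy linear sensor up to an affine change of coordinates. Without minimality, we prove that deciding invertibility is Ackermann-hard, even for one parameter and a quadratic drift. As an application, all parameters of the FitzHugh--Nagumo model have an invertible expected Hessian when only the voltage is recorded.
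\end{abstract}

\section{Introduction}

Diffusions with polynomial coefficients are standard models in neuroscience, meteorology and chemical kinetics. They are of the form
\begin{equation}\label{eq:sde}
dX_t=a_\theta(X_t)dt+\sigma_\theta(X_t)dW_t,\qquad X_t\in\R^d,
\end{equation}
where $\theta$ is a parameter and $W$ a Brownian motion. Usually only a few coordinates are measured, with error and at discrete times, which gives a partially observed diffusion process (PODP). Chada, Jasra and Yu \cite{CJY}, extending \cite{HHJ}, construct an unbiased estimator of the Hessian of the log-likelihood of a PODP for use in Newton's method. A Newton step, like a standard error, requires an inverse. In their FitzHugh--Nagumo experiment the estimate is made diagonal and shifted to avoid singularity. If the expected Hessian is itself singular, then a better estimator cannot help. One would like to decide this from the coefficients, before simulating anything. At points of locally constant rank this is the question of local identifiability \cite{Ro}, and under mixing conditions it also governs the long-run information matrix \cite{Do}.

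The question has exact answers for linear systems \cite{An,GW} and finite hidden Markov models \cite{IAK}. For ordinary differential equations one can use Taylor and generating series \cite{Po,WL}, or the theorem that equivalent minimal systems differ by a change of coordinates \cite{Su,VGR}. For polynomial equations there are complete algorithms \cite{LG}, including one in probabilistic polynomial time \cite{Se}. Much less is known for nonlinear PODPs. The closest work is that of Browning et al. They treat models whose moment equations close or are closed by approximation \cite{B20}, and give an exact analysis for a class of near-linear models \cite{B25}. Other recent identifiability results concern observation of the whole state \cite{Ni} or of its marginal laws \cite{Gu}. For a general nonlinear drift the moment hierarchy is infinite. A calculation with finitely many moments may prove that the Hessian is invertible, but when it fails one does not know whether to continue.

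In this work we give a test that terminates, and we show why it needs a hypothesis. The hypothesis, which we call minimality, is in essence that the generator and the observation function together generate the coordinate functions. Our results are as follows.
\begin{enumerate}
\item For a minimal model, the null directions are those in which the generator $L$ moves by $\dot L=[T,L]$ for a differential operator $T$, with matching equations for the observation function and the initial law. The operator $T$ is explicit, so the null space is found by linear algebra (Theorem \ref{thm:main}). Unlike the deterministic case, $T$ need not be a vector field, and a search over changes of coordinates can give the wrong answer.
\item With non-degenerate additive noise, a drift of degree $m\geq2$ and one linear sensor, minimality holds whenever an explicit determinant is non-zero, which is the generic case. Within that class the model is then identified up to affine maps, both infinitesimally and globally (Theorem \ref{thm:generic}).
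\item Without minimality, no algorithm with primitive recursive running time decides whether the expected Hessian is invertible (Theorem \ref{thm:hard}).
\end{enumerate}

Several ingredients are borrowed. The algebra we use is an associative version of the estimation algebra of filtering theory, where the Weyl algebra appears in \cite{HM} and the operators $D_i$ of Appendix \ref{app:generic} appear in \cite{Wo}. The construction of $T$ is an infinitesimal form of the uniqueness argument for minimal linear representations \cite{Sc}. The lower bound rests on \cite{CO,Le} and uses complex noise in the manner of \cite{DG}. A hardness result of a related kind, for moments of probabilistic programs, is in \cite{MMK}.

\subsection{Outline}
Section \ref{sec:model} describes the model and defines minimality. Section \ref{sec:algo} gives the algorithm and the three theorems. In Section \ref{sec:ex} we treat an Ornstein--Uhlenbeck process, the FitzHugh--Nagumo model and a gradient model. Section \ref{sec:summ} concludes. The proofs of the theorems are in the appendices.

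\section{Model}\label{sec:model}

This section sets out the PODP, our assumptions and the matrix whose rank we seek.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $A^*$ for the transpose and $x^{(i)}$ for the $i^{\rm th}$ component of $x$. The Gaussian density with mean $\mu$ and covariance $R$ is $\psi(\cdot;\mu,R)$. The Weyl algebra $\mathcal W$ consists of the differential operators $\sum_\alpha t_\alpha(x)\partial^\alpha$ of finite order with coefficients in $\R[x]$. A function is identified with the operator of multiplication by it, and $\mathbf 1$ is the constant function. We set $[A,B]=\ad_A(B)=AB-BA$ and $S:\nabla^2=\sum_{i,j}S^{(ij)}\partial_i\partial_j$. Given $\theta$ and a direction $v$, a dot denotes the derivative $v\cdot\nabla_\theta$ at $\theta$. Constants $C,c>0$ may change from line to line.

\subsection{Diffusion Process}
Let $\Theta\subseteq\R^{d_\theta}$ be open. The entries of $a_\theta$, $\sigma_\theta$ and $h_\theta:\R^d\to\R^{d_y}$ are polynomials in $x$ of bounded degree. The matrix $\Sigma_\theta=\sigma_\theta\sigma_\theta^*$ may be singular. We start \eqref{eq:sde} at $X_0=x_\theta+c_\theta N$, with $N$ an independent standard Gaussian vector, and call the initial law $\nu_\theta$. A fixed initial point corresponds to $c_\theta=0$. For a sampling interval $\Delta>0$ the observations are
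$$
Y_p=h_\theta(X_{p\Delta})+\epsilon_p,\qquad p\in\{1,\dots,n\},
$$
where the errors are independent $\mathcal N(0,R_\theta)$ with $R_\theta$ positive definite. All coefficients are smooth in $\theta$. The generator is $L_\theta=\frac12\Sigma_\theta:\nabla^2+a_\theta\cdot\nabla$ and the semigroup is $P^\theta_t$. We drop $\theta$ when it is fixed.

Our standing assumption, termed (D1), only serves to justify differentiation under expectations.
\begin{quote}
(D1) The solution $X_t^{x,\theta}$ started at $x$ does not explode and has a version that is smooth in $(x,\theta)$. There is a continuous $\Lambda$, with $1+|x|\leq\Lambda(x)\leq Ce^{C|x|}$, such that for every $r\geq1$ and multi-index $\alpha$, locally uniformly in $(t,\theta)$,
$$
\E\big[\Lambda(X^{x,\theta}_t)^r+|\partial^\alpha_{x,\theta}X_t^{x,\theta}|^r\big]\leq C\Lambda(x)^C .
$$
\end{quote}
For sampling intervals that are not small we use a second assumption. Let $a^{[k]}$ be the term of degree $k$ in the Taylor expansion of $a_\theta$ at $x_\theta$.
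\begin{quote}
(D2) (D1) holds with $\Lambda(x)=e^{|x|}$, the initial point is fixed, $\sigma_\theta$ is constant in $x$ and $\Sigma_\theta$ is invertible. For each $t$ there is $\varepsilon>0$ with
$\E_\theta[\exp\{\varepsilon\int_0^t\sum_k|a^{[k]}(X_s)|^2ds\}]<\infty$.
\end{quote}
Call a drift of degree $m$ \emph{dissipative} if its part $a_m$ of degree $m$ satisfies $x\cdot a_m(x)<0$ for $x\neq0$. Appendix \ref{app:ass} verifies (D1) for additive noise with a linear, dissipative or FitzHugh--Nagumo drift. It verifies (D2) for the same drifts when $\Sigma$ is invertible and the initial point is fixed.

\subsection{Hessian Expression}
With $g_p(x)=\psi(y_p;h_\theta(x),R_\theta)$, the likelihood is
\begin{equation}\label{eq:lik}
p_\theta(y_{1:n})=\nu_\theta\big(P_\Delta g_1P_\Delta g_2\cdots P_\Delta g_n\mathbf 1\big).
\end{equation}
The matrix estimated in \cite{CJY} is $\mathfrak H_\theta=-\nabla^2_\theta\log p_\theta(Y_{1:n})$. If $(N,W)$ is taken as the missing data, then the derivatives of the complete-data log-likelihood have all moments by (D1). The usual identities therefore hold:
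\begin{align}
\I_{n,\Delta}(\theta):=\E_\theta[\mathfrak H_\theta]&=\E_\theta\big[\nabla_\theta\log p_\theta\,(\nabla_\theta\log p_\theta)^*\big],\label{eq:info}\\
\nabla_\theta\E_\theta[F(Y_{1:n})]&=\E_\theta\big[F(Y_{1:n})\nabla_\theta\log p_\theta\big]\quad\text{for polynomial }F.\label{eq:score}
\end{align}
Our objective is the null space of $\I_{n,\Delta}(\theta)$.

\subsection{Minimal Models}
A \emph{word} $w$ is a non-commutative polynomial in letters $\mathsf L,\mathsf h_1,\dots,\mathsf h_{d_y}$, with real coefficients that do not depend on the parameter. Substituting $L_\theta,h^{(1)}_\theta,\dots,h_\theta^{(d_y)}$ gives an operator $w_\theta\in\mathcal W$. These operators form an algebra $\mathcal B_\theta$. We say that the model is \emph{minimal} at $\theta$ if:
\begin{enumerate}
\item[(M1)] there are words $w_1,\dots,w_d$ with $w_{i,\theta}=x^{(i)}$;
\item[(M2)] the only $f\in\R[x]$ with $\nu_\theta(Bf)=0$ for all $B\in\mathcal B_\theta$ is $f=0$.
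\end{enumerate}
The identities in (M1) are only required at the given $\theta$. They concern operators, and do not say that the hidden path can be recovered from the observed one.

\begin{rem}\label{rem:min}
If $\mathcal B_\theta=\mathcal W$ then the model is minimal, since some element of $\mathcal W$ maps any given $f\neq0$ to $\mathbf 1$. Also, (M1) implies (M2) when $\Sigma_\theta(x_\theta)$ is invertible. Indeed, each $f$ as in (M2) has $\nu(f^2)=0$, and so vanishes at $x_\theta$. The set of these $f$ is stable under $(\Sigma\nabla)^{(i)}=[L,x^{(i)}]-a^{(i)}$. If $f\ne0$, one of these operators lowers its order of vanishing at $x_\theta$, and repeating this gives a contradiction.
\end{rem}

\section{Algorithm}\label{sec:algo}

We now reduce the computation of the null space to a finite linear system, and then examine the role of minimality.

\subsection{Strategy}
Fix $\theta$ and $v\in\R^{d_\theta}$. An operator $T\in\mathcal W$ is a \emph{gauge} for $v$ if
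\begin{equation}\label{eq:gauge}
T\mathbf 1=0,\qquad \dot L=[T,L],\qquad \dot h^{(i)}=[T,h^{(i)}],\qquad \dot\nu=-\nu T\ \text{ on }\R[x],\qquad \dot R=0 .
\end{equation}
Let $\mathcal G_\theta$ be the linear space of directions that have a gauge. If $T$ is a vector field, then \eqref{eq:gauge} describes an infinitesimal change of coordinates. We allow any order.

As it stands \eqref{eq:gauge} is not a finite problem, because neither the order nor the degree of $T$ is bounded. However, by the Leibniz rule a gauge satisfies $[T,w_\theta]=\dot w$ for every word $w$. Under (M1) this prescribes $[T,x^{(i)}]=\dot w_i$. If $T=\sum_\alpha t_\alpha\partial^\alpha$, then
\begin{equation}\label{eq:comm}
[T,x^{(i)}]=\sum_\alpha\alpha^{(i)}t_\alpha\partial^{\alpha-e_i},\qquad
\sum_i[T,x^{(i)}]\partial_i=\sum_\alpha|\alpha|t_\alpha\partial^\alpha ,
\end{equation}
where $|\alpha|=\sum_i\alpha^{(i)}$. Writing $\dot w_i=\sum_\beta b_{i,\beta}\partial^\beta$, the only possible gauge is therefore
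\begin{equation}\label{eq:Tv}
T_v=\sum_{i=1}^d\sum_\beta\frac{b_{i,\beta}}{|\beta|+1}\,\partial^{\beta+e_i},
\end{equation}
which is linear in $v$. This uniqueness holds even among differential operators with smooth coefficients.

The condition on $\nu$ is also finite. Gaussian integration by parts gives $\dot\nu=\nu K_v$, where $K_v=\dot x_\theta\cdot\nabla+\frac12\dot S:\nabla^2$ and $S=c_\theta c_\theta^*$. For $A\in\mathcal W$ one has $\nu(Ae^{\mathrm i\xi\cdot x})=q_A(\xi)\nu(e^{\mathrm i\xi\cdot x})$, with a polynomial $q_A$ that is linear in $A$. Expanding in $\xi$ shows that $\nu A=0$ on $\R[x]$ if and only if $q_A=0$.

\subsection{Computing the Null Space}
These remarks give Algorithm \ref{alg}. It uses exact arithmetic when the coefficients and their first derivatives at $\theta$ are rational.

\begin{algorithm}[h]
\begin{enumerate}
\item For $k=1,2,\dots$, test whether $x^{(1)},\dots,x^{(d)}$ are linear combinations of products of at most $k$ factors from $L_\theta,h_\theta^{(1)},\dots,h_\theta^{(d_y)}$. When they are, record $w_1,\dots,w_d$.
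\item Compute $T_v$ from \eqref{eq:Tv}, with $v$ as an unknown.
\item Return the solutions $v$ of the linear equations
$$
\dot L=[T_v,L],\qquad\dot h^{(i)}=[T_v,h^{(i)}],\qquad q_{K_v+T_v}=0,\qquad\dot R=0 .
$$
\end{enumerate}
\caption{Null space of the expected Hessian of a minimal model.}\label{alg}
\end{algorithm}

Under (M1) the algorithm terminates and returns $\mathcal G_\theta$. Our main result, proved in Appendix \ref{app:main}, is that this is the null space.

\begin{theorem}\label{thm:main}
Assume (D1) and fix $\theta\in\Theta$.
\begin{enumerate}
\item[(a)] $\mathcal G_\theta\subseteq\ker\I_{n,\Delta}(\theta)$ for every $n$ and $\Delta$.
\item[(b)] If the model is minimal at $\theta$, there are $n_0$ and $\Delta_0>0$ such that
$$
\ker\I_{n,\Delta}(\theta)=\mathcal G_\theta\qquad\text{for all }n\geq n_0\text{ and }\Delta\leq\Delta_0 .
$$
\item[(c)] If in addition (D2) holds, then this equality holds for all $n\geq n_0$ and all $\Delta>0$, with at most finitely many exceptions in each bounded interval.
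\end{enumerate}
\end{theorem}

In particular, if $\mathcal G_\theta\neq\{0\}$ then no sample size or sampling interval makes the expected Hessian invertible. The exceptions in (c) do occur; see Section \ref{sec:ou}.

\subsection{Generic Drifts}
For $m\geq2$ let $\mathsf M_m$ be the class of models with constant $\Sigma$, drift of degree at most $m$, and a scalar affine $h$. For such a model define
\begin{equation}\label{eq:u}
u_1=h,\qquad u_{j+1}=\ad_{[L,u_j]}^{\,2m-1}(L).
\end{equation}
The following result is proved in Appendix \ref{app:generic}.

\begin{theorem}\label{thm:generic}
Consider a model in $\mathsf M_m$.
\begin{enumerate}
\item[(a)] Each $u_j$ is multiplication by an affine function. The determinant $\mathfrak D=\det(\nabla u_1,\dots,\nabla u_d)$ is a polynomial in $\Sigma$, $\nabla h$ and the coefficients of $a_m$. For any fixed invertible $\Sigma$ and $\nabla h\neq0$, it is not the zero polynomial in $a_m$.
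\item[(b)] If $\Sigma$ is invertible and $\mathfrak D\neq0$, then the model is minimal. For any family in $\mathsf M_m$ through this model, every gauge is an affine vector field.
\item[(c)] Let the model be as in (b), and take a second model in $\mathsf M_m$ of dimension $d'\leq d$. Suppose that both satisfy (D1), and that they give the same law to $(Y_p)_{p\geq1}$ along a sequence $\Delta\to0$. Then $d'=d$ and the two models differ by an affine change of coordinates.
\end{enumerate}
\end{theorem}

The determinant $\mathfrak D$ plays the part of Kalman's observability determinant. Nonlinearity is essential. A linear model with Gaussian initial law can have equivalent minimal models that are not related to it by a change of coordinates \cite{An}. For the unit sampling interval used in \cite{CJY} we obtain the following.

\begin{cor}
Let $m\geq3$ be odd. Let $\theta=(\Sigma,a,h,x_\theta,R)$ range over all models in $\mathsf M_m$ with invertible $\Sigma$, dissipative drift of degree $m$ and fixed initial point. For Lebesgue-almost every $\theta$ and all large $n$, the null space of $\I_{n,1}(\theta)$ has dimension $d^2+d$ and consists of the infinitesimal affine changes of coordinates.
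\end{cor}

\begin{proof}
Almost every $\theta$ has $\mathfrak D\neq0$. Each affine vector field is a gauge for exactly one direction, so uniqueness of gauges and Theorem \ref{thm:generic}(b) give $\dim\mathcal G_\theta=d^2+d$. The model $(\Sigma,a)$ at interval $\Delta$ is the model $(\Delta\Sigma,\Delta a)$ at interval $1$. By Theorem \ref{thm:main}(c), the Borel set on which the claim fails meets each such ray with $\mathfrak D\neq0$ in a countable set. Fubini's theorem concludes the proof.
\end{proof}

\subsection{Non-Minimal Models}
It is natural to hope for a practical test that needs no minimality, as in \cite{Se}. The next result, proved in Appendix \ref{app:hard}, rules this out.

\begin{theorem}\label{thm:hard}
Consider models that satisfy (D1) and have rational coefficients, a quadratic drift, an affine and everywhere invertible $\sigma$, a fixed initial point and one observed coordinate. Let there be a single parameter, which enters only the drift and does so linearly. For any fixed $n\geq1$ and $\Delta>0$, deciding whether $\I_{n,\Delta}(0)\neq0$ is Ackermann-hard. So is deciding whether this holds for some $n$ and $\Delta$. In particular, neither problem has an algorithm with primitive recursive running time.
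\end{theorem}

\section{Examples}\label{sec:ex}

The calculations in this section are exact. The first two examples are of the types used in \cite{CJY}, but with one coordinate hidden.

\subsection{Ornstein--Uhlenbeck process}\label{sec:ou}
Take $X_0=0$, $\Sigma=I_2$, $h=x^{(1)}$ and $a_\theta(x)=Ax$, where
$$
A=\begin{bmatrix}-1&-\theta\\ \theta&-1\end{bmatrix},\qquad\theta\neq0 .
$$
For the vector of operators $b=x-\frac12\nabla$ one has $[L,b]=Ab$ and $[L,\nabla]=-A^*\nabla$. Thus $\ad_L$ has the four distinct eigenvalues $\pm1\pm\mathrm i\theta$ on the span of their components, and $h=b^{(1)}+\frac12\partial_1$ is a cyclic vector. Hence $\mathcal B_\theta=\mathcal W$. For $s\leq t$,
$$
\E[X_s^{(1)}X_t^{(1)}]=\tfrac12(1-e^{-2s})e^{-(t-s)}\cos(\theta(t-s)).
$$
So for $n\geq2$ we have $\I_{n,\Delta}(\theta)=0$ exactly when $\theta\Delta\in\pi\mathbb Z$. This is the familiar aliasing effect \cite{Ph}, and it shows that the exceptional set in Theorem \ref{thm:main}(c) cannot be removed.

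\subsection{FitzHugh--Nagumo model}
Write the state as $(x,y)$ and take
$$
a^{(1)}=\theta_1(x-x^3-y),\qquad a^{(2)}=\theta_2x-y+\theta_3,\qquad\Sigma=\mathrm{diag}(\sigma_1^2,\sigma_2^2),\qquad h=x,
$$
with $\theta_1,\sigma_1,\sigma_2>0$. There are eight unknowns: $\theta_1,\theta_2,\theta_3,\sigma_1,\sigma_2,R$ and the initial point. Formula \eqref{eq:adk} below, in which $B$ is now constant, gives
$$
\ad^3_{[L,x]}(L)=-6\sigma_1^4\theta_1^2\,(y-4x+10x^3).
$$
Hence $y\in\mathcal B_\theta$, and the model is minimal by Remark \ref{rem:min}. Differentiating this word, and using $[T,x]=0$, shows that any gauge is $T=\gamma(y-4x+10x^3)\partial_y$ for some $\gamma\in\R$. Applying $[T,L]=\dot L$ to the function $x$ gives
$$
-\theta_1\gamma(y-4x+10x^3)=\dot\theta_1(x-x^3-y).
$$
This forces $\gamma=0$. Then $T=0$, and \eqref{eq:gauge} gives $v=0$. Thus, at \emph{every} parameter value, the $8\times8$ expected Hessian is invertible for large $n$ and all $\Delta$ outside a discrete set.

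In the hypoelliptic version $\sigma_1$ is fixed at zero and $[L,x]=a^{(1)}$, so again $y\in\mathcal B_\theta$. Since $[L,y]=\sigma_2^2\partial_y+a^{(2)}$ and $[L,\partial_y]=\theta_1\partial_x+\partial_y$, we have $\mathcal B_\theta=\mathcal W$. A gauge must now be $T=\gamma(y-x+x^3)\partial_y$. The function $[T,L]y$ contains the term $3\gamma\theta_1x^5$, whereas $\dot Ly$ is affine, so $\gamma=0$. The seven remaining parameters have an invertible expected Hessian for large $n$ and small $\Delta$.

A modest enlargement of the elliptic model destroys invertibility. One has
$$
[\partial_y^2,L]=-2\theta_1\partial_x\partial_y-2\partial_y^2 .
$$
Suppose that the correlation of the two noises is unknown, and that the initial law has an unknown invertible covariance $S$. Then $\partial_y^2$ is a gauge for the direction $\dot\Sigma^{(12)}=-2\theta_1$, $\dot\Sigma^{(22)}=-4$, $\dot S^{(22)}=-2$. The expected Hessian is singular for every $\theta$, $n$ and $\Delta$.

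\subsection{A gradient model}
Gauges of order two also arise when, as in \cite{CJY}, both $\sigma$ and the initial point are known. Take $d=3$, $X_0=0$, $\Sigma=I_3$, $h=p\cdot x$ with $p=(1,2,3)^*$, and $a=\nabla\Psi$ with $\Psi=-\frac14\sum_i(x^{(i)})^4$. Appendix \ref{app:generic} shows that $\mathfrak D\neq0$, so this model is minimal. Set
$$
J=(p\times x)\cdot\nabla,\qquad T=J^2+2(J\Psi)J .
$$
Both $T$ and $L$ are formally symmetric for the measure $e^{2\Psi}dx$, so $[T,L]$ is antisymmetric. Its order is at most two, because the rotation $J$ commutes with the Laplacian. A real antisymmetric operator of order at most two has no second-order part. Since $[T,L]\mathbf 1=0$, it follows that $[T,L]=V\cdot\nabla$ for a polynomial vector field $V$, of degree at most seven. Moreover $[T,h]=0$, and the coefficients of $T$ vanish at the origin.

Now let $a_\theta=\nabla\Psi+\theta V-\theta^2|x|^{12}x$, where the last term ensures \eqref{eq:growth} with $\kappa=0$. Then $T$ is a gauge at $\theta=0$, so $\I_{n,\Delta}(0)=0$ for all $n$ and $\Delta$. By uniqueness of the gauge, $V\neq0$ and no smooth change of coordinates accounts for this null direction.

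\section{Summary}\label{sec:summ}
For minimal polynomial PODPs we have identified the null space of the expected Hessian and reduced its computation to linear algebra. Minimality is generic for a nonlinear drift with non-degenerate additive noise, and without it the problem is Ackermann-hard. Some questions remain. Step 1 of Algorithm \ref{alg} confirms (M1) when it holds, but we have no procedure that always detects its failure. We do not know whether the problems in Theorem \ref{thm:hard} are decidable at all, or whether they remain as hard for additive noise. Finally, our method does not locate the exceptional sampling intervals.

\appendix

\section{Proofs for Theorem \ref{thm:main}}\label{app:main}

Let $\mathcal C$ be the space of smooth functions each of whose derivatives is bounded by some $C\Lambda^C$. It is an algebra, it is stable under $\mathcal W$, and it contains $\R[x]$ and the functions $g_p$. Its elements are $\nu_\theta$-integrable.

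For $f\in\mathcal C$, (D1) allows differentiation of $P_t^\theta f(x)=\E[f(X_t^{x,\theta})]$ in $(x,\theta)$ to all orders, and It\^o's formula gives $\partial_tP_tf=P_tLf$. Hence $P^\theta_tf(x)$ is smooth on $[0,\infty)\times\R^d\times\Theta$, and each derivative is bounded by some $C\Lambda(x)^C$, locally uniformly in $(t,\theta)$. The same is true when $f$ depends smoothly on further parameters with locally uniform bounds. Expressions such as \eqref{eq:lik} are therefore smooth in the time gaps and in $\theta$, and obey the product rule.

Differentiating $P_sP_tf$ at $s=0$ gives $LP_tf=P_tLf$. Differentiating $P^{\theta'}_sP^\theta_{t-s}f$ in $s$, integrating, and letting $\theta'\to\theta$ gives
\begin{equation}\label{eq:duh}
\dot P_tf=\int_0^tP_s\dot LP_{t-s}f\,ds .
\end{equation}

\begin{lem}\label{lem:suff}
Assume (D1). If $v\in\mathcal G_\theta$, then $\dot p_\theta(y_{1:n})=0$ for all $n$, $\Delta$ and $y_{1:n}$.
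\end{lem}

\begin{proof}
Let $T$ be a gauge. As $\partial_s(P_sTP_{t-s}f)=-P_s[T,L]P_{t-s}f$, \eqref{eq:duh} gives $\dot P_t=[T,P_t]$ on $\mathcal C$.

Each $[T,h^{(i)}]=\dot h^{(i)}$ is a function, so $[T,G(h)]=\nabla G(h)\cdot\dot h$ for polynomial $G$. When the two sides are applied to a function and evaluated at $x$, they depend only on finitely many derivatives of $G$ at $h(x)$. The identity thus holds for smooth $G$. Since $\dot R=0$, we get $\dot g_p=[T,g_p]$.

Next, $q_{K_v+T}=0$. By Fourier inversion $\dot\nu+\nu T$ vanishes on smooth functions of compact support. By a cut-off and dominated convergence it vanishes on $\mathcal C$.

Put $\Pi=P_\Delta g_1\cdots P_\Delta g_n$. The product rule gives $\dot\Pi=[T,\Pi]$, so
$$
\dot p_\theta(y_{1:n})=\dot\nu(\Pi\mathbf 1)+\nu(T\Pi\mathbf 1)-\nu(\Pi T\mathbf 1)=0 .\qedhere
$$
\end{proof}

For a word $w$ put $s_w(\theta)=\nu_\theta(w_\theta\mathbf 1)$, and define
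$$
\mathcal K_\theta=\{v:\ \dot R=0\text{ and }\dot s_w=0\text{ for every word }w\}.
$$

\begin{lem}\label{lem:nec}
If the model is minimal at $\theta$, then $\mathcal K_\theta\subseteq\mathcal G_\theta$.
\end{lem}

\begin{proof}
Let $v\in\mathcal K_\theta$. By (M1), every polynomial equals $w_\theta\mathbf 1$ for some word $w$. We define a linear map on $\R[x]$ by
$$
T(w_\theta\mathbf 1)=\dot w\mathbf 1 .
$$
To see that this is well defined, suppose $w_\theta\mathbf 1=0$. For every word $w'$,
$$
0=\dot s_{w'w}=\dot\nu(w'_\theta w_\theta\mathbf 1)+\nu(\dot w'w_\theta\mathbf 1)+\nu(w'_\theta\dot w\mathbf 1)=\nu(w'_\theta\dot w\mathbf 1).
$$
Hence $\dot w\mathbf 1=0$ by (M2).

The empty word gives $T\mathbf 1=0$. For $f=w_\theta\mathbf 1$, the equation $\dot s_w=0$ reads $\dot\nu(f)+\nu(Tf)=0$. For any word $w'$ the product rule gives $T(w'_\theta f)=\dot w'f+w'_\theta Tf$, that is, $[T,w'_\theta]=\dot w'$ on $\R[x]$. Taking $w'$ to be a letter gives the two commutator equations in \eqref{eq:gauge}.

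It remains to show that $T\in\mathcal W$. By induction on $|\alpha|$, any linear map of $\R[x]$ is uniquely a possibly infinite sum $\sum_\alpha t_\alpha\partial^\alpha$ with $t_\alpha\in\R[x]$, and \eqref{eq:comm} holds for such sums. Each $[T,x^{(i)}]=\dot w_i$ has finite order. Hence only finitely many $t_\alpha$ are non-zero.
\end{proof}

\begin{lem}\label{lem:samp}
Assume (D1). Let $s$ be one of the functions $s_w$ or $R^{(ij)}$. There is a polynomial $F_\Delta$ in a fixed finite number of observations, whose coefficients are polynomials in $1/\Delta$ and do not depend on the model, such that as $\Delta\to0$
$$
\E_\theta[F_\Delta]\to s(\theta),\qquad\nabla_\theta\E_\theta[F_\Delta]\to\nabla_\theta s(\theta).
$$
\end{lem}

\begin{proof}
In $w$, replace $\mathsf L$ by $\Delta^{-1}(P_\Delta-I)=\int_0^1P_{u\Delta}L\,du$ and $\mathsf h_i$ by $P_\Delta h^{(i)}$. Call the result $w^\Delta_\theta$. By the smoothness noted above, $\nu_\theta(w^\Delta_\theta\mathbf 1)$ and its gradient converge to $s_w$ and its gradient. On expanding the differences, $\nu_\theta(w_\theta^\Delta\mathbf 1)$ becomes a linear combination of the moments
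$$
\E_\theta\Big[\prod_kh^{(i_k)}_\theta(X_{p_k\Delta})\Big]=\E_\theta\Big[\prod_kY_{p_k}^{(i_k)}\Big],\qquad1\leq p_1<p_2<\cdots\leq\deg w .
$$
The equality holds because the times are distinct and the errors are independent and centred. This defines $F_\Delta$ for $s_w$. For $R^{(ij)}$, subtract from $Y_1^{(i)}Y_1^{(j)}$ the polynomial of the word $\mathsf h_i\mathsf h_j$.
\end{proof}

\begin{lem}\label{lem:an}
Assume (D2). For every polynomial $F$, the map $\Delta\mapsto\nabla_\theta\E_\theta[F(Y_{1:n})]$ is real analytic on $(0,\infty)$.
\end{lem}

\begin{proof}
The change of variables $x\mapsto\Sigma_\theta^{-1/2}(x-x_\theta)$ preserves (D2), so we may assume that $X_0=0$ and $\Sigma=I$ for all parameter values. Put $\rho=\sqrt\Delta$. The process $\xi_t=X_{t\Delta}/\rho$ has unit noise and drift
$$
b_\rho(x)=\rho\,a(\rho x)=\sum_k\rho^{k+1}a^{[k]}(x).
$$
Integrating out the errors gives $\E_\theta[F]=\E[G_\theta(\rho\xi_{1:n})]$, with $G_\theta$ a polynomial. Its derivative in the direction $v$ is
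\begin{equation}\label{eq:lr}
\E\Big[\dot G(\rho\xi_{1:n})+G(\rho\xi_{1:n})\int_0^n\dot b_\rho(\xi_t)\cdot\big(d\xi_t-b_\rho(\xi_t)dt\big)\Big].
\end{equation}
Indeed, represent $G(\rho\xi_{1:n})$ as a stochastic integral by applying It\^o's formula to its conditional expectations. The It\^o isometry then turns the second term into the sum of the terms given by \eqref{eq:duh}.

Fix $\rho_0>0$ and set $\beta=b_\rho-b_{\rho_0}$. Neither process explodes, so by Girsanov's theorem \eqref{eq:lr} can be computed under $\rho_0$ with the weight
$$
Z_\rho=\exp\Big\{\int_0^n\beta(\xi_t)\cdot dW_t-\frac12\int_0^n\beta(\xi_t)\cdot\beta(\xi_t)dt\Big\}.
$$
The bracket in \eqref{eq:lr} is a polynomial in $\rho$ with square-integrable coefficients, and $Z_\rho$ is entire in $\rho$. For complex $\rho$, Cauchy--Schwarz and the exponential supermartingale inequality give
$$
\E|Z_\rho|^2\leq\E\Big[\exp\Big\{10\int_0^n|\beta(\xi_t)|^2dt\Big\}\Big]^{1/2}.
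$$
Near $\rho_0$ we have $|\beta(x)|\leq C|\rho-\rho_0|\sum_k|a^{[k]}(\rho_0x)|$. By (D2) the right-hand side is bounded on a complex neighbourhood of $\rho_0$. The expectation is therefore holomorphic there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (a) follows from Lemma \ref{lem:suff} and \eqref{eq:info}. For a minimal model, Lemma \ref{lem:nec} then gives
\begin{equation}\label{eq:chain}
\mathcal K_\theta\subseteq\mathcal G_\theta\subseteq\ker\I_{n,\Delta}(\theta).
\end{equation}
Let $r=d_\theta-\dim\mathcal K_\theta$, which we may take to be positive. Among the $s_w$ and $R^{(ij)}$ choose $r$ functions whose gradients at $\theta$ are independent. Let $n_0$ be the number of observations used by their polynomials in Lemma \ref{lem:samp}, and let $M(\Delta)$ be the matrix with rows $\nabla_\theta\E_\theta[F_\Delta]$. Some $r\times r$ minor of $M(\Delta)$ has a non-zero limit as $\Delta\to0$, and so is non-zero on an interval $(0,\Delta_0]$.

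For $n\geq n_0$, \eqref{eq:info} and \eqref{eq:score} give $\ker\I_{n,\Delta}(\theta)\subseteq\ker M(\Delta)$. Wherever the minor is non-zero, the last space has dimension $\dim\mathcal K_\theta$, and the inclusions in \eqref{eq:chain} are equalities. This proves (b). Under (D2) the minor is analytic on $(0,\infty)$ by Lemma \ref{lem:an}. It has no zeros in $(0,\Delta_0]$, so it has finitely many in each bounded interval. This proves (c).
\end{proof}

\section{Proof of Theorem \ref{thm:generic}}\label{app:generic}

\emph{Part (a).} Suppose first that $\Sigma$ is invertible. With $A=\Sigma^{-1}a$ and $D_i=\partial_i+A^{(i)}$,
$$
L=\frac12\sum_{i,j}\Sigma^{(ij)}D_iD_j-Q,\qquad Q=\frac12\big(a^*\Sigma^{-1}a+\mathrm{div}\,a\big).
$$
Let $u$ be affine, and set $e=\Sigma\nabla u$ and $\partial_e=e\cdot\nabla$. Then $Z=[L,u]=\sum_ie^{(i)}D_i$. For a function $f$ one has $[Z,f]=\partial_ef$. Also $[Z,D_j]=B^{(j)}$, where
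$$
B^{(j)}=\sum_ie^{(i)}\big(\partial_iA^{(j)}-\partial_jA^{(i)}\big)
$$
has degree at most $m-1$. Thus $\ad_Z^l(D_j)=\partial_e^{l-1}B^{(j)}$ for $l\geq1$. Whenever $\partial_e^{k-1}B=0$, the Leibniz rule gives
\begin{equation}\label{eq:adk}
\ad_Z^k(L)=\frac12\sum_{l=1}^{k-1}\binom kl(\partial_e^{l-1}B)^*\Sigma(\partial_e^{k-l-1}B)-\partial_e^kQ .
\end{equation}
This is a function of degree at most $2m-k$. Its part of that degree involves only $\Sigma$, $\nabla u$ and $a_m$. As $m\geq2$, the value $k=2m-1$ satisfies $k-1\geq m$, so \eqref{eq:adk} applies and yields an affine function. Induction gives the claims on $u_j$ and on the arguments of $\mathfrak D$. By \eqref{eq:u}, the coefficients of $u_j$ are polynomials in those of $L$ and $h$. So $\mathfrak D$ is a polynomial, and the claims extend to singular $\Sigma$ by continuity.

The construction commutes with linear changes of coordinates. To show that $\mathfrak D$ is not identically zero, we may therefore take $\Sigma=I$ and $\nabla h=p$, where the $p^{(i)}$ are distinct and positive. Choose $a^{(i)}=-(x^{(i)})^m$. Then $B=0$, and \eqref{eq:adk} gives
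$$
\partial_iu_{j+1}=-\tfrac12(2m)!\,(\partial_iu_j)^{2m-1}.
$$
So $\mathfrak D$ is a non-zero multiple of the determinant with entries $(p^{(i)})^{(2m-1)^{j-1}}$. By Descartes' rule of signs, a non-zero combination of $d$ distinct powers has fewer than $d$ positive roots. That determinant is therefore non-zero.

\emph{Part (b).} If $\mathfrak D\neq0$, each $x^{(i)}$ is a linear combination of $\mathbf 1,u_1,\dots,u_d$. This is (M1), and (M2) follows from Remark \ref{rem:min}. Each $u_j$ is given by the same word throughout $\mathsf M_m$, so $[T,u_j]=\dot u_j$ is an affine function for any gauge $T$. The same is then true of each $[T,x^{(i)}]$. By \eqref{eq:comm} and $T\mathbf 1=0$, $T$ is an affine vector field.

\emph{Part (c).} Mark the second model with primes. Lemma \ref{lem:samp} gives $R=R'$ and $s_w=s'_w$ for all words $w$. In either model $[[L,u_i],u_j]$ is the constant $\nabla u_i^*\Sigma\nabla u_j$, which thus equals $s_w$ for the corresponding word. These $d\times d$ matrices agree in the two models, and the first is invertible. Hence $d'=d$, $\Sigma'$ is invertible and $\mathfrak D'\neq0$, so the second model is minimal.

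Use $u_1,\dots,u_d$ as coordinates in the first model and $u'_1,\dots,u'_d$ in the second. The same words $w_i$ now give $x^{(i)}$ in both. It follows that $\Sigma=\Sigma'$ and $h=h'=x^{(1)}$. The Gaussian laws $\nu$ and $\nu'$ have the same moments and so coincide.

Finally, the word $z=\mathsf Lw_i-a^{(i)}(w_1,\dots,w_d)$ sends $\mathbf 1$ to $0$ in the first model, and to $a'^{(i)}-a^{(i)}$ in the second. We have $s'_{wz}=s_{wz}=0$ for every $w$. Condition (M2) for the second model gives $a'=a$.\qed

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

A vector addition system with states has a finite set of states and $k$ counters with values in $\mathbb N_0$. It has finitely many transitions $(q,q',+i)$ and $(q,q',-i)$. These move from state $q$ to state $q'$ and raise or lower counter $i$ by one. A counter at zero cannot be lowered. We use the following theorem \cite{CO,Le}: deciding whether there is a run from $(q_0,0)$ to $(q_f,0)$ is Ackermann-hard, and in particular is not primitive recursive. General updates and end points reduce to this form by adding chains of unit transitions.

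Given such a system, let $z_1,\dots,z_k$ and $(\eta_q)$ be independent complex Brownian motions started at zero, with standard real and imaginary parts. Let $W$ be an independent real Brownian motion. Consider
\begin{align*}
dV_q&=\sum_{(q,q',+i)}z_iV_{q'}\,dt+\frac12\sum_{(q,q',-i)}V_{q'}\,d\bar z_i+d\eta_q,\\
dU&=\theta\,\mathrm{Re}(V_{q_0})\,dt+dW,
\end{align*}
where the sums are over transitions out of $q$. Start from $U=0$, $V_{q_f}=1$ and $V_q=0$ for $q\neq q_f$. Observe $Y_p=U_{p\Delta}+\epsilon_p$ with $R=1$. In real coordinates $X=(z,V,U)$ has a quadratic drift and an affine $\sigma$ that is triangular with unit diagonal. The model can be written down in polynomial time.

We check (D1) with $\Lambda=(1+|U|+|V|)e^{|z|}$. Multiplying $V$ by the inverse fundamental matrix of its multiplicative noise leaves a linear equation that is solved pathwise. So the solution is global, and smooth in $\theta$ and the initial point. For each $r$ and large $C$, the process $(1+|V_t|^2)^r\exp\{-C\int_0^t(1+|z_s|)ds\}$ is a supermartingale. Cauchy--Schwarz then gives the moment bounds for $V$, and hence for $U$. The vector formed by $V$ and its derivatives up to any order solves a linear system of the same kind, so the same argument applies to it.

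Since $dz_i\,dz_j=0$ and $dz_i\,d\bar z_j=2\delta_{ij}dt$, It\^o's formula gives, for $\alpha\in\mathbb N_0^k$,
$$
L(V_qz^\alpha)=\sum_{(q,q',+i)}V_{q'}z^{\alpha+e_i}+\sum_{(q,q',-i)}\alpha^{(i)}V_{q'}z^{\alpha-e_i}.
$$
Thus $L^jV_{q_0}$ is a sum over the runs of length $j$ from $(q_0,0)$. A run ending at $(q,\alpha)$ contributes a positive integer multiple of $V_qz^\alpha$. At the initial point this monomial is $1$ if $(q,\alpha)=(q_f,0)$, and is $0$ otherwise. Set $\mu(t)=\E[V_{q_0}(t)]$. Then $N_j=\partial_t^j\mu(0)$ is a non-negative integer, which is positive exactly when a run of length $j$ reaches $(q_f,0)$.

There are at most $C^j$ runs of length $j$. One with $l$ decrements has weight at most $j^l$ and ends with $|\alpha|=j-2l$. On a bounded time interval, Cauchy--Schwarz and the Gaussian moments give $\E|V_qz^\alpha|\leq C^jj^{|\alpha|/2}$. Hence $|\partial_t^j\mu(t)|\leq C^jj^{j/2}$ there. The Taylor remainder tends to zero, and
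$$
\mu(t)=\sum_{j\geq0}N_j\frac{t^j}{j!},\qquad t\geq0 .
$$
So $\mu(t)>0$ for all $t>0$ if $(q_f,0)$ is reachable, and $\mu\equiv0$ otherwise.

Finally $Y_{1:n}=\theta\zeta+G$, where $\zeta_p=\int_0^{p\Delta}\mathrm{Re}(V_{q_0})dt$. The vector $G$ is centred Gaussian, is independent of $\zeta$, and has an invertible covariance $\Gamma$. Therefore $p_\theta(y)=\E[\psi(y;\theta\zeta,\Gamma)]$, and the score at $\theta=0$ is $\E[\zeta]^*\Gamma^{-1}y$. It follows that
$$
\I_{n,\Delta}(0)=\E[\zeta]^*\Gamma^{-1}\E[\zeta],\qquad\E[\zeta_p]=\int_0^{p\Delta}\mu(t)dt .
$$
For every $n\geq1$ and $\Delta>0$, this is non-zero if and only if $(q_f,0)$ is reachable.\qed

\section{Verification of the Assumptions}\label{app:ass}

\begin{lem}\label{lem:ass}
Let $\sigma_\theta$ be constant in $x$. Suppose that, locally uniformly in $\theta$, there is a continuous $\kappa\geq0$ such that for all $x,\xi\in\R^d$
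\begin{equation}\label{eq:growth}
x\cdot a_\theta(x)\leq(C-\kappa(x))(1+|x|^2),\qquad\xi^*\nabla a_\theta(x)\xi\leq C(1+|x|+\kappa(x))|\xi|^2 .
\end{equation}
Then (D1) holds with $\Lambda=e^{|x|}$. Suppose further that the initial point is fixed and that smooth functions $\Phi,G\geq0$ satisfy $L\Phi\leq C(1+|x|^2)-cG$ and $|\nabla\Phi|^2\leq C(1+G)$. Then $\int_0^t(G(X_s)+|X_s|^2)ds$ has a finite exponential moment of some positive order.
\end{lem}

\begin{proof}
Apply It\^o's formula to $(1+|X|^2)^{1/2}$ and to its logarithm. Using Gronwall's inequality, one obtains
$$
\sup_{s\leq t}|X_s|+\int_0^t\kappa(X_s)ds\leq C\Big(1+|x|+\sup_{s\leq t}|M_s|\Big),
$$
where $M$ is a martingale with bounded quadratic variation on $[0,t]$. The right-hand side has Gaussian tails. The process $X-\sigma_\theta W$ solves an ordinary differential equation pathwise, and so is smooth in $(x,\theta)$. Each of its derivatives solves a linear equation with matrix $\nabla a_\theta(X)$, forced by a polynomial in $X$, $W$ and lower derivatives. By \eqref{eq:growth} the growth factor of this equation is at most $\exp\{C\int_0^t(1+|X_s|+\kappa(X_s))ds\}$. Induction on the order gives (D1).

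For the second claim, let $M'$ be the martingale part of $\Phi(X)$. Then
$$
c\int_0^tG(X_s)ds\leq C\Big(1+\sup_{s\leq t}|X_s|^2\Big)+M'_t,\qquad\langle M'\rangle_t\leq C\int_0^t(1+G(X_s))ds .
$$
For small $\varepsilon$ it follows that
$$
\varepsilon c\int_0^tG(X_s)ds\leq C\varepsilon\Big(1+\sup_{s\leq t}|X_s|^2\Big)+2\varepsilon M'_t-2\varepsilon^2\langle M'\rangle_t .
$$
Halve this inequality, exponentiate and apply Cauchy--Schwarz. One factor is finite by the Gaussian tails, and the other is at most one.
\end{proof}

For a linear drift take $\kappa=\Phi=G=0$. For a dissipative drift take $\kappa=c|x|^{m-1}$, $\Phi=(1+|x|^2)^{(m+1)/2}$ and $G=|x|^{2m}$. For the FitzHugh--Nagumo drift take $\kappa=0$, $\Phi=(x^{(1)})^4$ and $G=(x^{(1)})^6$. In each case $\sum_k|a^{[k]}|^2\leq C(1+|x|^2+G)$, which gives the integrability required in (D2).

\end{document}
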